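# SUPEREFFICIENCY IN SOBOLEV SPACE BY ORTHOGONAL PROJECTION

Claude

*Autonomous unpublished manuscript*

Brown, Low and Zhao proved that one sequence of estimators can have risk of smaller order than the minimax risk at *every* point of a Sobolev space. We prove this from the bias–variance identity for an orthogonal projection. The data are split into two independent copies, and the second is projected on the span of a few truncations of the first. No Stein identity, shrinkage inequality or tail probability is needed.

We then show that an unequal split gives an everywhere superefficient estimator which also attains the minimax constant on every Sobolev ball. A converse shows that no rate of superefficiency is common to all parameter points.

*AMS subject classifications.* Primary 62G05; secondary 62G20, 62C20.

*Key words and phrases.* Superefficiency, fixed parameter asymptotics, linear aggregation, sample splitting.

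**1. Introduction.** The limiting risk of a procedure at a fixed parameter can be much smaller than its limiting maximum risk. In regular parametric models an estimator can beat the information bound only on a null set [Le Cam (1953)]. Brown, Low and Zhao (1997), cited below as BLZ, showed that nonparametric models have no such safeguard. Their main result, Theorem 6.1, gives estimators whose risk, divided by the minimax risk, tends to zero throughout a Sobolev space. Zhang (2005) and Cai (2008) obtain results of this kind for Besov spaces.

BLZ apply a modified James–Stein rule to dyadic blocks. They bound its risk on a block by means of Stein's unbiased risk estimate and a large deviation inequality, and then sum over blocks. They note that the estimator of Efromovich and Pinsker (1984) would also serve. The simplest earlier proofs known to us keep the blockwise plan and use a James–Stein oracle inequality of the form

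$$E\|\hat\mu-\mu\|^2\le(\|\mu\|^2\wedge p\sigma^2)+C\sigma^2$$

on a block of dimension $p$. [See Tsybakov (2009), Chapter 3, and Johnstone (2019), Chapter 6.] Most of the work then lies in that inequality. It is proved by Gaussian integration by parts for a singular or nonsmooth function, followed by an estimate of the resulting noncentral chi-squared expectation. Blocks of small dimension are treated separately.

The proof given here dispenses with all of these steps. Our estimator is linear in one half of the data once the other half is fixed. Consequently the only expectations to be computed are second moments of normal variables.

The device is *linear aggregation*, and it is not new. Splitting a Gaussian observation in order to aggregate estimators goes back to Nemirovski (2000), and aggregation by projection is treated in Tsybakov (2003). The closest construction is that of Rigollet and Tsybakov (2007). They project on the span of kernel density estimators and average over splits to obtain sharp minimax adaptation. The choice of truncation point which ends our proof is taken from BLZ. Our contribution is the observation that these elementary pieces suffice for the superefficiency theorem.

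Section 2 fixes the notation. Section 3 contains the whole proof of the theorem. It also states a converse, proved in the Appendix, which answers a question left open in BLZ. Section 4 shows that the method also yields the uniform risk bound that BLZ record for their estimator, with their constant 2.5 reduced to 1. The main proof uses neither of these supplements.

**2. The sequence model.** The observations are independent variables $Z_i\sim N(\theta_i,1/n)$, $i=1,2,\dots$. For $r>0$ let

$$S_r=\Big\{\theta:\ \|\theta\|_*^2=\sum_i i^{2r}\theta_i^2<\infty\Big\},\qquad \Theta_r(B)=\{\theta:\ \|\theta\|_*\le B\}.$$

(BLZ assume $r>1/2$, but this will not be needed.) Write $\|\cdot\|$ for the norm of $\ell^2$ and put $\beta=n^{1/(2r+1)}$. The normalized risk of an estimator $\delta$ is

$$R_n(\theta,\delta)=n^{2r/(2r+1)}E_\theta\|\delta-\theta\|^2,\qquad\text{where } n^{2r/(2r+1)}=\beta^{2r}=n/\beta. \tag{2.1}$$

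It is compared with $m(\theta)=M(\|\theta\|_*)$, where

$$M(B)=\limsup_{n\to\infty}\ \inf_\delta\ \sup_{\theta\in\Theta_r(B)}R_n(\theta,\delta).$$

The comparison makes sense for $\theta\ne0$ because of the standard fact that

$$M(B)>0\qquad\text{for } B>0. \tag{2.2}$$

[To check this, let the first $k=\lfloor B^{2/(2r+1)}\beta\rfloor$ coordinates be $\pm n^{-1/2}$ with independent fair signs, and let the rest vanish. This prior is supported in $\Theta_r(B)$. Its normalized Bayes risk is $bk/\beta\to bB^{2/(2r+1)}$, where $b>0$ is the Bayes risk for one fair sign observed in standard normal noise.]

For any sequence $x$ let $x^{[k]}=(x_1,\dots,x_k,0,0,\dots)$. We identify $\mathbf R^n$ with the sequences which vanish after coordinate $n$, and write $P_V$ for orthogonal projection on a subspace $V$.

**3. Global superefficiency: projection on a random subspace.** The following is Theorem 6.1 of BLZ.

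THEOREM 3.1. *There is a sequence of nonrandomized estimators $\{\delta_n\}$, not depending on $r$, such that for every $r>0$ and every $\theta\in S_r$ with $\theta\neq0$,*

$$\lim_{n\to\infty}\frac{R_n(\theta,\delta_n)}{m(\theta)}=0. \tag{3.1}$$

PROOF. If $Y\sim N_n(\theta^{[n]},\sigma^2I)$ and $V$ is a fixed subspace of $\mathbf R^n$, then $P_VY-\theta$ is the sum of the orthogonal vectors $P_V\theta-\theta$ and $P_V(Y-\theta^{[n]})$. Hence

$$E\|P_VY-\theta\|^2=\min_{v\in V}\|v-\theta\|^2+\sigma^2\dim V. \tag{3.2}$$

Take $W\sim N_n(0,I/n)$ independent of $Z$, and put

$$X=Z^{[n]}+W,\qquad Y=Z^{[n]}-W.$$

These vectors are jointly normal and uncorrelated. They are therefore independent, and each is $N_n(\theta^{[n]},2I/n)$. Define

$$V=\operatorname{span}\{X^{[k]}:\ k=1,2,4,8,\dots,\ k\le n\},\qquad \delta_n=E(P_VY\mid Z).$$

The last expectation is an integral over $W$ alone, and it exists since $\|P_VY\|\le\|Y\|$. Thus $\delta_n$ depends only on $Z$ and $n$.

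Apply Jensen's inequality, and then (3.2) conditionally on $X$. For each power of two $k\le n$ the space $V$ contains $X^{[k]}$, and $\dim V\le1+\log_2n$. So

$$\begin{aligned}
E_\theta\|\delta_n-\theta\|^2\le E_\theta\|P_VY-\theta\|^2
&\le E_\theta\|X^{[k]}-\theta\|^2+\frac{2(1+\log_2n)}{n}\\
&=\sum_{i>k}\theta_i^2+\frac{2k}{n}+\frac{2(1+\log_2n)}{n}.
\end{aligned} \tag{3.3}$$

Fix $\varepsilon>0$. For large $n$ there is such a $k$ with $\varepsilon\beta\le k<2\varepsilon\beta$. By (2.1),

$$R_n(\theta,\delta_n)\le\varepsilon^{-2r}\sum_{i>\varepsilon\beta}i^{2r}\theta_i^2+4\varepsilon+\frac{2(1+\log_2n)}{\beta}. \tag{3.4}$$

The sum is the tail of a convergent series, so the right side tends to $4\varepsilon$. Since $\varepsilon$ is arbitrary, $R_n(\theta,\delta_n)\to0$, and (3.1) follows from (2.2). □

REMARK. The space $V$ is also spanned by the dyadic blocks of $X$, so $P_VY$ regresses each block of $Y$ on the same block of $X$. This is the regression view of shrinkage in Stigler (1990); see Ignatiadis and Sun (2024) for its connection with data splitting. The fitted slopes take the place of the James–Stein factors. Because of (3.2), their distribution never has to be examined.

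In their display (6.7), BLZ ask whether there can be estimators and a single sequence $h(n)\to0$ such that $\limsup_n R_n(\theta,\delta_n)/h(n)$ is bounded on a shell $l<\|\theta\|_*<u$. Their Theorem 6.2 excludes sequences which decrease as fast as $(\ln n)^{-(1+\eta)/(2r+1)}$ for some $\eta>0$. In fact all sequences are excluded, so no rate can be added to (3.1).

THEOREM 3.2. *Fix $r>0$. Let $\{\delta_n\}$ be any estimators and let $0<h(n)\to0$. Whenever $0\le l<u\le\infty$ there is a $\theta$ with $l<\|\theta\|_*<u$ and*

$$\limsup_{n\to\infty}\frac{R_n(\theta,\delta_n)}{h(n)}=\infty. \tag{3.5}$$

The Appendix gives the proof, which is a standard Baire category argument. [For earlier results in a similar spirit see Devroye (1983) on arbitrarily slow convergence, and Fraysse (2009) on generic polynomial rates for particular classes of estimators.]

**4. Global superefficiency: attaining the minimax constant.** Putting $\varepsilon=B^{2/(2r+1)}$ in (3.4) shows that the limiting maximum risk of $\delta_n$ over $\Theta_r(B)$ is at most $5B^{2/(2r+1)}$. Thus $\delta_n$ already attains the minimax rate for all $r$ and $B$. To discuss constants we use the theorem of Pinsker (1980), which states that for all $r,B>0$,

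$$M(B)=\{(2r+1)B^2\}^{1/(2r+1)}\Big(\frac r{r+1}\Big)^{2r/(2r+1)}. \tag{4.1}$$

According to (6.6) of BLZ, their estimator comes within a factor 2.5 of this value, while that of Efromovich and Pinsker attains it. Our estimator also attains it if we use the unequal split and the finer grid of Rigollet and Tsybakov (2007).

THEOREM 4.1. *There is a sequence of nonrandomized estimators $\{\delta_n^*\}$ which satisfies the conclusion of Theorem 3.1 and also*

$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_r(B)}\frac{R_n(\theta,\delta_n^*)}{M(B)}=1\qquad\text{for all } r>0,\ B>0. \tag{4.2}$$

PROOF. Let $n\ge3$ and $a=1/\ln n$. With $W$ as before, put

$$X=Z^{[n]}+a^{1/2}W,\qquad Y=Z^{[n]}-a^{-1/2}W.$$

These are independent, with coordinate variances $(1+a)/n$ and $(1+a^{-1})/n$. Let $g(i)$ be the largest of $1,(1+a),(1+a)^2,\dots$ not exceeding $i$, so that $i/(1+a)<g(i)\le i$. Let $V$ consist of the vectors $(\phi(g(i))X_i)_{i\le n}$, where $\phi$ ranges over all real functions. Then $\dim V\le1+\ln n/\ln(1+a)=O(\ln^2n)$. Define $\delta_n^*=E(P_VY\mid Z)$.

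Fix $c>0$, and take $n$ so large that $(1+a)c\beta\le n$. Let $\psi:[0,\infty)\to[0,1]$ be nonincreasing and vanish on $(1,\infty)$. Put $\lambda_i=\psi(g(i)/(c\beta))$. Then $\lambda_i=0$ for $i>n$, the vector $(\lambda_iX_i)_{i\le n}$ lies in $V$, and

$$\sum_i\lambda_i^2\le\sum_i\psi^2\Big(\frac{i}{(1+a)c\beta}\Big)\le(1+a)c\beta\int_0^1\psi^2.$$

Using this vector in place of $X^{[k]}$ in the argument for (3.3) gives, uniformly in $\theta$,

$$R_n(\theta,\delta_n^*)\le\beta^{2r}\sum_i(1-\lambda_i)^2\theta_i^2+(1+a)^2c\int_0^1\psi^2+O\Big(\frac{\ln^3n}{\beta}\Big). \tag{4.3}$$

First let $\psi$ be the indicator of $[0,1]$. Then $\lambda_i=1$ for $i\le c\beta$, so the first term in (4.3) is at most $c^{-2r}\sum_{i>c\beta}i^{2r}\theta_i^2$, which tends to zero. Hence $\limsup_nR_n(\theta,\delta_n^*)\le c$ for every $c>0$. This gives (3.1).

Next let $\psi(x)=(1-x^r)^+$, which is Pinsker's weight function. Then $0\le1-\lambda_i\le(i/(c\beta))^r$, and (4.3) yields

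$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_r(B)}R_n(\theta,\delta_n^*)\le\frac{B^2}{c^{2r}}+\frac{2r^2c}{(r+1)(2r+1)}.$$

When $c^{2r+1}=B^2(r+1)(2r+1)/r$ the right side equals $cr/(r+1)$, which is the value in (4.1). The reverse inequality in (4.2) holds by the definition of $M(B)$. □

## APPENDIX

PROOF OF THEOREM 3.2. Regard $S_r$ as a Hilbert space with norm $\|\cdot\|_*$. The set on which (3.5) fails is the union of the sets

$$F_j=\{\theta\in S_r:\ R_n(\theta,\delta_n)\le jh(n)\text{ for all } n\ge j\},\qquad j=1,2,\dots.$$

The Gaussian likelihood ratio formula gives

$$E_\theta\|\delta_n-\theta\|^2=E_0\Big[\|\delta_n-\theta\|^2\exp\Big(n\sum_i\theta_iZ_i-\frac n2\|\theta\|^2\Big)\Big].$$

Convergence of parameters in $S_r$ implies convergence in $\ell^2$, and hence convergence of these nonnegative integrands in probability. By Fatou's lemma the risk is lower semicontinuous. Each $F_j$ is therefore closed.

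Suppose that $F_j$ contains a ball $\theta_0+\Theta_r(B)$ with $B>0$. For $n\ge j$ the estimator $\delta_n(Z+\theta_0)-\theta_0$ then has normalized risk at most $jh(n)$ throughout $\Theta_r(B)$. This forces $M(B)=0$, contrary to (2.2).

Thus each $F_j$ is nowhere dense. By Baire's theorem their union cannot contain the nonempty open set $\{\theta: l<\|\theta\|_*<u\}$. □
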